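# Minimax Optimality of Generalized Clipping under Non-Euclidean $(L_0,L_1)$-Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the oracle complexity of finding stationary points of $(L_0,L_1)$-smooth functions under heavy-tailed noise, for all $\ell_r$ and Schatten-$r$ norms with $2\le r\le\infty$ and for max-norms over spectral and sign layers. Generalized gradient norm clipping attains it with one sample per step. Our lower bound holds for all randomized algorithms and matches in every parameter, including the dimension, without logarithmic losses. It requires dimension only polylogarithmic in the inverse accuracy, whereas earlier tight non-Euclidean bounds require polynomial dimension. For $\ell_r$ and Schatten norms we also determine the complexity when exact function values are available, which answers a question of Zhang and Lin.

## 1 Introduction

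Pethick et al. (2025) introduced generalized gradient norm clipping (GGNC), which interpolates between steepest descent and its normalized version in an arbitrary norm. Their main stochastic guarantee (Theorem 4.9) is a rate of $O(n^{-1/4})$. Besides $(L_0,L_1)$-smoothness, it needs bounded variance, a Lipschitz constant for the gradient (or a bound along the trajectory), and a threshold that shrinks with the horizon.

Later work has sharpened the picture for normalized methods. Suppose the noise has $p$-th moment at most $\sigma^p$, the initial gap is at most $\Delta$, and the target accuracy is $\epsilon$. Write

$$
q=\frac{p}{p-1},\qquad T=\frac{\Delta L_0}{\epsilon^2}+\frac{\Delta L_1}{\epsilon},\qquad \Lambda=\log T+q\log\Big(1+\frac\sigma\epsilon\Big).
$$

In Euclidean space of unrestricted dimension, the complexity is of order $T(1+(\sigma/\epsilon)^q)$ (Liang and Luo, 2026). For the spectral norm on $\kappa\times D$ matrices, with $\kappa\le D$ and $L_1=0$, the noise term gains a factor $\kappa$ (Hübler et al., 2026; Zhang and Lin, 2026).

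These matching lower bounds all need $D\gtrsim T$, so they stop applying once the number of descent steps exceeds the width of the matrix. Zhang and Lin also leave open whether their bound survives access to exact function values. This leads to the following question:

> *Can any method beat clipping by exploiting a moderate dimension or exact function values?*

We show that a moderate dimension does not help, down to polylogarithmic size. Exact values help only when finite differences are cheaper than averaging the noise. Our contributions are as follows.

1. We analyze GGNC under $(L_0,L_1)$-smoothness alone, with heavy-tailed noise and batch size one (Theorem 4.2).
2. We prove a matching lower bound whenever $D\gtrsim\Lambda\log T$ (Theorem 4.4(i)). It covers the $L_1$ term, the sign and spectral geometries, and all intermediate $\ell_r$ and Schatten norms.
3. We determine the complexity with exact function values (Theorem 4.4(ii)). For the spectral norm and $\sigma\gtrsim\epsilon$, it is of order $T\kappa\min\{D,(\sigma/\epsilon)^q\}$.

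**Table 1:** Tight stochastic lower bounds.

| Reference | Norm | Smoothness | Algorithms | Size required |
|---|---|---|---|---|
| Liang and Luo (2026) | Euclidean | $(L_0,L_1)$ | randomized, gradients only | $D\gtrsim T$ |
| Hübler et al. (2026) | spectral | $L_1=0$ | zero-respecting | $D\ge\kappa T$ |
| Zhang and Lin (2026) | spectral | $L_1=0$ | randomized, gradients only | $D\gtrsim\Lambda T$ |
| **This paper** | $\ell_r$, Schatten-$r$, $2\le r\le\infty$ | $(L_0,L_1)$ | randomized, with or without exact values | $D\gtrsim\Lambda\log T$ |

## 2 Preliminaries

Let $(\mathcal X,\|\cdot\|)$ be a finite-dimensional normed space with dual norm $\|\cdot\|_*$. We consider a differentiable $f=\mathbb E f(\cdot,\xi)$ with $f(0)-\inf f\le\Delta$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Assumption 2.1.** There are $L_0,L_1\ge0$, not both zero, such that $\|x-y\|\le1/L_1$ implies
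$$\|\nabla f(x)-\nabla f(y)\|_*\le(L_0+L_1\|\nabla f(x)\|_*)\|x-y\|.$$

**Assumption 2.2.** For some $p\in(1,2]$ and all $x$, we have $\mathbb E\nabla f(x,\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|_*^p\le\sigma^p$.

A query at $x$ returns $f(x,\xi)$ and $\nabla f(x,\xi)$ for a fresh sample $\xi$. Let $\mathfrak n$ be the least number of queries with which some randomized algorithm, knowing all parameters, outputs $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|_*\le\epsilon$ on every such instance. Define $\mathfrak n_{\rm val}$ in the same way when each query also returns $f(x)$.

**Observation I.** The natural measure of progress for clipping at level $\rho$ is the Huber function
$$\psi(t)=\max_{0\le\eta\le\rho}\big\{\eta t-\tfrac12\eta^2\big\},\qquad t\ge0.$$
The maximizer is $\eta=\min\{\rho,t\}$. The function $\psi$ is convex and strictly increasing, and
$$\psi(t)\le t\min\{\rho,t\}\le2\psi(t),\qquad\psi(s+t)\le2\psi(s)+2\psi(t),\qquad\psi(t)\le\rho^{2-p}t^p.\tag{1}$$
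Measuring the momentum error through $\psi$ as well lets us treat clipped and unclipped steps together.

**Observation II.** Two hard instances of depth about $2^j$ can run one after the other on the same coordinates, with a separate switch selecting between them. A switch of width $w_j$ adds about $w_j$ to the gap and $2^j/w_j^2$ to the curvature. For $w_j=(3/2)^j$, both $w_j/2^j$ and $2^j/w_j^2$ are summable. Thus $J$ doublings give $2^J$ stages on $O(J)$ groups of coordinates, at the loss of only a constant factor.

## 3 Method

We use the algorithm of Pethick et al. (2025) unchanged. Let $\operatorname{lmo}(d)\in\arg\min_{\|x\|\le1}\langle d,x\rangle$.

> **Algorithm 1 (GGNC).** Input: horizon $n$, momentum $\alpha\in(0,1]$, stepsize $\gamma>0$, threshold $\rho>0$. Set $x^1=0$ and $d^0=0$. For $k=1,\dots,n$:
>
> 1. Obtain a gradient estimate $g^k$, by default $\nabla f(x^k,\xi_k)$.
> 2. Set $d^k=(1-\alpha)d^{k-1}+\alpha g^k$ and $\eta_k=\min\{\rho,\|d^k\|_*\}$.
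> 3. Set $x^{k+1}=x^k+\gamma\eta_k\operatorname{lmo}(d^k)$.
>
> Return $\bar x^n$, drawn uniformly from $x^1,\dots,x^n$.

### 3.1 Norm choices

Fix $r\in[2,\infty]$ with conjugate exponent $r'$.

**Vectors.** Here $\mathcal X=\mathbb R^D$ has the $\ell_r$ norm, and we put $\kappa=D$. The choice $r=\infty$ gives clipped sign descent.

**Matrices.** Here $\mathcal X=\mathbb R^{\kappa\times D}$, with $\kappa\le D$, has the Schatten norm $\|\cdot\|_{\mathcal S_r}$. The choice $r=\infty$ gives clipped spectral descent.

**Product norm.** Here $\|x\|=\max_l\|W_l\|/r_l$ for radii $r_l>0$, and each layer has the spectral or the entrywise maximum norm. This gives Clipped Scion. Let $\kappa_l$ be the smaller side of a spectral layer, or the number of entries of an entrywise layer. We put $r=\infty$ and $\kappa=D=\sum_l\kappa_l$.

In each case, the cost of noise is described by the nondecreasing function
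$$
M(\nu)=\begin{cases}1,&\nu<1,\\ \nu^q\min\{\kappa,\nu^r\}^{(1-q/r)_+},&\nu\ge1.\end{cases}
$$
For $r=\infty$ and $\nu\ge1$ we read $\nu^r=\infty$, so that $M(\nu)=\kappa\nu^q$.

## 4 Analysis

All proofs are in the appendix. Write $\bar L=L_0+\rho L_1$.

### 4.1 Deterministic case

The first result holds for every norm and every sequence of estimates $g^k$. Define the averaged error
$$\zeta^k=\sum_{i\le k}\alpha(1-\alpha)^{k-i}\big(g^i-\nabla f(x^i)\big).$$

**Theorem 4.1.** Suppose Assumption 2.1 holds and $\gamma\le\alpha/(20\bar L)$. Then Algorithm 1 satisfies
$$\sum_{k=1}^n\psi(\|\nabla f(x^k)\|_*)\le\frac{6\Delta}\gamma+16\sum_{k=1}^n\psi(\|\zeta^k\|_*).$$

### 4.2 Stochastic case

Let $\tau_p$ be the least constant such that $\mathbb E\|\sum_iY_i\|_*^p\le\tau_p^p\sum_i\mathbb E\|Y_i\|_*^p$ for all finite martingale difference sequences in $\mathcal X^*$.

**Theorem 4.2.** Suppose Assumptions 2.1 and 2.2 hold and $\gamma=\alpha/(20\bar L)$. Then, for every norm,
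$$\psi\big(\mathbb E\|\nabla f(\bar x^n)\|_*\big)\le\frac{120\bar L\Delta}{\alpha n}+16\rho^{2-p}(\tau_p\sigma)^p\alpha^{p-1}.$$
In particular, $\mathbb E\|\nabla f(\bar x^n)\|_*\le\epsilon$ when
$$\rho=\epsilon,\qquad\alpha=\min\Big\{1,\Big(\frac{\epsilon}{64\tau_p\sigma}\Big)^q\Big\},\qquad n\ge\frac{480\,T}\alpha.$$

**Remark 4.3.** For $p=2$ and $\epsilon\le L_0/L_1<\infty$, the fixed threshold $\rho=L_0/L_1$ also works, with twice as many steps. Under the Euclidean variance assumption of Pethick et al. (2025), the same proof applies with $\max_{g\ne0}\|g\|_*/\|g\|_2$ in place of $\tau_2$. Their rate therefore needs neither the extra Lipschitz constant nor a shrinking threshold.

Our main result shows that this guarantee is optimal.

**Theorem 4.4.** There are absolute constants $c,C>0$ such that the following holds whenever $T\ge C$ and $D\ge C\Lambda\log T$.

(i) For every norm in Section 3.1,
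$$c\,T\,M(c\sigma/\epsilon)\le\mathfrak n\le C\,T\,M(C\sigma/\epsilon).$$

(ii) For the vector and matrix norms,
$$c\,T\min\{\dim\mathcal X,\,M(c\sigma/\epsilon)\}\le\mathfrak n_{\rm val}\le C\,T\min\{\dim\mathcal X,\,M(C\sigma/\epsilon)\}.$$

The upper bounds hold for every $D$ and are attained by Algorithm 1. In (ii) it runs on either stochastic gradients or finite differences.

Setting $r=\infty$ gives the cases used in deep learning.

**Corollary 4.5.** Suppose in addition that $\sigma\ge C\epsilon$. Up to factors depending only on $p$, the complexities are:

| Norm | $\mathfrak n$ | $\mathfrak n_{\rm val}$ |
|---|---|---|
| $\ell_\infty$ on $\mathbb R^D$ | $TD(\sigma/\epsilon)^q$ | $TD$ |
| Spectral on $\mathbb R^{\kappa\times D}$ | $T\kappa(\sigma/\epsilon)^q$ | $T\kappa\min\{D,(\sigma/\epsilon)^q\}$ |
| Product norm | $T(\sum_l\kappa_l)(\sigma/\epsilon)^q$ | not treated |

**Remark 4.6.** In this range, the spectral bound of Zhang and Lin (2026) survives exact function values if and only if $D\gtrsim(\sigma/\epsilon)^q$. With the other parameters fixed, our dimension condition is $D\gtrsim\log^2(1/\epsilon)$, while theirs is $D\gtrsim\epsilon^{-2}\log(1/\epsilon)$.

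## 5 Related work

**Clipping and momentum.** Euclidean clipping under $(L_0,L_1)$-smoothness was analyzed by Zhang et al. (2020), who allow momentum under almost surely bounded noise, and by Koloskova et al. (2023). Our split of the momentum error into drift and noise follows Cutkosky and Mehta (2020). Liang and Luo (2026) attain the optimal Euclidean complexity with mini-batches.

**General norms.** Hübler et al. (2026) and Zhang and Lin (2026) analyze normalized momentum under $(L_0,L_1)$-smoothness using martingale constants of the dual norm. The leading term of Theorem 4.2 is thus already known for normalized methods, as is Lemma A.1 in essence. Theorem 4.2 covers clipping, and it avoids the additional term of order $\epsilon^{-(2p-1)/(p-1)}$ in the bounds of Liu and Zhou (2025) and Hübler et al. (2026).

**Lower bounds.** Chains that disclose one direction at a time, and Bernoulli masks that slow them down, come from Carmon et al. (2020) and Arjevani et al. (2023). Hübler et al. (2026) and Zhang and Lin (2026) obtain the factor $\kappa$ by disclosing one random row. Zhang and Lin also encode each link as a correlation between random signs and saturated entries, with a convex penalty, a technique they credit to Jin (2026). Liang and Luo (2026) obtain the $L_1$ term from a chain whose curvature is bounded by its gradient.

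We build on all of these ideas. Our additions are a recursive chain that reuses coordinates, Gaussian keys with saturated singular values to withstand exact function values, and a hidden descent ray that permits $L_0=0$. The doubling recursion is in the spirit of Klee and Minty (1972).

**Low dimension.** Bubeck and Mikulincer (2020) study stationary points in fixed dimension. Two recent preprints show that gradient descent is optimal for exact Euclidean oracles in dimension at least seven (arXiv:2612.39689), and up to logarithms in dimension six (arXiv:2612.42959). For noiseless Euclidean problems with $L_1=0$, their dimension requirement is better than ours. Theorem 4.4 concerns the joint dependence on noise, geometry and dimension.

## 6 Conclusion

Generalized clipping is minimax optimal in the sign, spectral and layerwise geometries once the dimension is polylogarithmic. For vector and matrix norms, exact function values offer nothing beyond finite differences in the worst case. We have not optimized the absolute constants, which are large. Constant dimension, exponents $r<2$, and the constrained short-step method are not covered by our lower bound.

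# Appendix

## A Preliminaries

We identify vectors with diagonal matrices, and write $\mathrm dF(x)[h]$ for a directional derivative.

**Lemma A.1.** Every norm in Section 3.1 has $\tau_p\le2\kappa^{(1/q-1/r)_+}$.

*Proof.* After rescaling layers if necessary, $\mathcal X^*$ is a space of block-diagonal matrices of rank at most $\kappa$, with norm $\mathcal S_{r'}$. Put $a=\max\{p,r'\}\le2$. The Clarkson–McCarthy inequality (McCarthy, 1967) states that
$$\|X+Y\|_{\mathcal S_a}^a+\|X-Y\|_{\mathcal S_a}^a\le2\|X\|_{\mathcal S_a}^a+2\|Y\|_{\mathcal S_a}^a.$$
By monotonicity of power means and of $\ell_p$ norms, it remains true with the outer exponents replaced by $p\le a$.

If $X$ is fixed and $\mathbb EY=0$, applying Jensen's inequality to $\|X-Y\|_{\mathcal S_a}^p$ gives $\mathbb E\|X+Y\|_{\mathcal S_a}^p\le\|X\|_{\mathcal S_a}^p+2\mathbb E\|Y\|_{\mathcal S_a}^p$. Iterate this conditionally, and use $\|\cdot\|_{\mathcal S_a}\le\|\cdot\|_*\le\kappa^{1/r'-1/a}\|\cdot\|_{\mathcal S_a}$. ∎

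We next build a single link of the hard instance. Let $E$ be either the space of diagonal $\kappa_E\times\kappa_E$ matrices, or the space of all matrices of a fixed shape with $\kappa_E$ rows and at least as many columns. On $E$, put $(Y,Z)=\operatorname{tr}(YZ^\top)/\kappa_E$ and $|Z|^2=(Z,Z)$. Define
$$\phi(Z)=(I+ZZ^\top)^{-1/2}Z,\qquad\Psi(Z)=\frac1{\kappa_E}\operatorname{tr}\big[(I+ZZ^\top)^{1/2}-I\big].$$
The map $\phi$ applies $\varphi(t)=t/\sqrt{1+t^2}$ to the singular values, and $\mathrm d\Psi(Z)[H]=(\phi(Z),H)$.

Call $U\in E$ a *key* if $\|U\|_{\mathcal S_\infty}\le1$ and $|U|^2\ge1/200$. Its *correlation* is $\theta_U(Z)=(U,\phi(Z))\in[-1,1]$. Throughout, $\delta=10^{-4}$.

**Lemma A.2.** Let $U$ be a key.

(i) For $1\le a\le\infty$, we have $\|\mathrm d\phi(Z)[H]\|_{\mathcal S_a}\le\|H\|_{\mathcal S_a}$. The first and second derivatives of $\theta_U$ and $\Psi$ along $H$ are bounded in absolute value by $|H|$ and $2|H|^2$, respectively.

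(ii) If $\lambda\ge1$ and $\theta_U(Z)\le3\delta$, there is $H\in E$ with $\|H\|_{\mathcal S_\infty}\le1$ and
$$\mathrm d(\lambda\theta_U-\Psi)(Z)[H]\ge\delta.$$
If $E$ is diagonal, we can also arrange that $H_iU_i\ge0$ for all $i$.

*Proof.* (i) Write $\tilde Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$. Then
$$\widetilde{\phi(Z)}=\varphi(\tilde Z)=\frac2\pi\int_0^\infty\operatorname{Re}R_y\,dy,\qquad R_y=\big(\tilde Z-\mathrm i\sqrt{1+y^2}\,I\big)^{-1}.$$
The first two derivatives of $R_y$ along $H$ are $-R_y\tilde HR_y$ and $2R_y\tilde HR_y\tilde HR_y$, and $\|R_y\|_{\mathcal S_\infty}\le(1+y^2)^{-1/2}$. Integrating gives the bound on $\mathrm d\phi$, together with $\|\mathrm d^2\phi(Z)[H,H]\|_{\mathcal S_1}\le\frac4\pi\|H\|_{\mathcal S_2}^2$. Hölder's inequality gives the remaining claims.

(ii) Suppose first that $E$ is diagonal. Put $y_i=\lambda U_i^2\varphi'(Z_i)-U_i\varphi(Z_i)$ and $H_i=U_i\mathbf 1\{y_i>0\}$. The derivative in question is the average of $(y_i)_+$. We have
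$$(y_i)_+\ge U_i^2\varphi'(Z_i)-U_i\varphi(Z_i),\qquad2(y_i)_+\ge U_i^2|\varphi(Z_i)|-U_i\varphi(Z_i).$$
Since $\varphi'+|\varphi|\ge1/2$, three times the average is at least $1/400-6\delta\ge3\delta$.

For full matrices, take a singular value decomposition $Z=\sum_is_ia_ib_i^\top$. The set $\mathcal I=\{t:\lambda\varphi'(t)>1/4\}$ is a symmetric interval containing $0$. Let $S=\{i:s_i\notin\mathcal I\}$.

**Case I** ($|S|\ge\kappa_E/800$). For $i\in S$ we have $\varphi'(s_i)\le1/4$, and hence $\varphi(s_i)\ge3/4$. Along $H=-\sum_{i\in S}a_ib_i^\top$, the derivative is
$$\frac1{\kappa_E}\sum_{i\in S}\big(\varphi(s_i)-\lambda\varphi'(s_i)\,a_i^\top Ub_i\big)\ge\frac1{1600}\ge\delta.$$

**Case II** ($|S|<\kappa_E/800$). Take $H=U$. In an orthonormal eigenbasis of $\tilde Z$ with eigenvalues $\mu_i$, the Daleckii–Krein formula (Bhatia, 1997, Section V.3) gives
$$\mathrm d\theta_U(Z)[U]=\frac1{2\kappa_E}\sum_{i,j}\frac{\varphi(\mu_i)-\varphi(\mu_j)}{\mu_i-\mu_j}\,\tilde U_{ij}^2,$$
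where the quotient means $\varphi'(\mu_i)$ if $\mu_i=\mu_j$. Every quotient is nonnegative, and it is at least $1/(4\lambda)$ when $\mu_i,\mu_j\in\mathcal I$.

Only $2|S|$ eigenvalues lie outside $\mathcal I$, and every row and column of $\tilde U$ has Euclidean norm at most one. The pairs inside $\mathcal I$ therefore carry squared mass at least $2\kappa_E|U|^2-4|S|\ge\kappa_E/200$. It follows that $\lambda\,\mathrm d\theta_U(Z)[U]\ge1/1600\ge4\delta$, while $\mathrm d\Psi(Z)[U]=\theta_U(Z)\le3\delta$. ∎

## B Upper bounds

### B.1 Deterministic case

*Proof of Theorem 4.1.* Put
$$G_k=\|\nabla f(x^k)\|_*,\qquad\lambda^k=d^k-\nabla f(x^k),\qquad y_k=\|d^k\|_*+\|\lambda^k\|_*\ge G_k.$$
Since $\eta_k\le\min\{\rho,y_k\}$,
$$\eta_k(L_0+L_1G_k)\le\bar Ly_k,\qquad\eta_ky_k\le2\psi(y_k).\tag{2}$$
Each step has length at most $\gamma\rho\le1/L_1$. Integrating Assumption 2.1 along the step, and then using the definition of $\psi$, (2) and (1), we get
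$$
\begin{aligned}
\frac{f(x^{k+1})-f(x^k)}\gamma&\le-\eta_k\|d^k\|_*+\eta_k\|\lambda^k\|_*+\frac\gamma2\eta_k^2(L_0+L_1G_k)\\
&\le-\psi(\|d^k\|_*)+\psi(\|\lambda^k\|_*)+\tfrac1{20}\psi(y_k)\\
&\le-\tfrac9{20}\psi(y_k)+2\psi(\|\lambda^k\|_*).
\end{aligned}\tag{3}
$$

To bound the initial gradient, let $\eta=\min\{\rho,G_1\}$. A step of length $\eta/\bar L$ from $x^1$ along $\operatorname{lmo}(\nabla f(x^1))$ decreases $f$ by at least $\eta G_1/(2\bar L)$, because $\eta(L_0+L_1G_1)\le\bar LG_1$. Hence
$$\psi(G_1)\le2\bar L\Delta\le\frac{\alpha\Delta}{10\gamma}.\tag{4}$$

The drift $v^k=\lambda^k-\zeta^k$ satisfies $v^1=-(1-\alpha)\nabla f(x^1)$ and
$$v^{k+1}=(1-\alpha)\big(v^k+\nabla f(x^k)-\nabla f(x^{k+1})\big).$$
By (2), $\|v^{k+1}\|_*\le(1-\alpha)\|v^k\|_*+\alpha y_k/20$. Convexity then gives
$$\psi(\|v^{k+1}\|_*)\le(1-\alpha)\psi(\|v^k\|_*)+\tfrac\alpha{20}\psi(y_k).$$
Summing and using (4),
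$$\sum_{k\le n}\psi(\|v^k\|_*)\le\frac\Delta{10\gamma}+\frac1{20}\sum_{k\le n}\psi(y_k).$$

Finally, sum (3) and use $\psi(\|\lambda^k\|_*)\le2\psi(\|v^k\|_*)+2\psi(\|\zeta^k\|_*)$ to obtain
$$\frac14\sum_{k\le n}\psi(y_k)\le\frac{7\Delta}{5\gamma}+4\sum_{k\le n}\psi(\|\zeta^k\|_*).$$
The claim follows since $G_k\le y_k$. ∎

### B.2 Stochastic case

*Proof of Theorem 4.2.* By the definition of $\tau_p$,
$$\mathbb E\|\zeta^k\|_*^p\le(\tau_p\sigma)^p\sum_{i\ge0}\alpha^p(1-\alpha)^{pi}\le(\tau_p\sigma)^p\alpha^{p-1}.$$
Take expectations in Theorem 4.1, and apply (1) and Jensen's inequality. With the stated parameters, both terms of the bound are at most $\epsilon^2/4$, and $\psi(\epsilon)=\epsilon^2/2$. ∎

*Proof of the upper bounds in Theorem 4.4.* Put $\nu=128\sigma/\epsilon$ and $\rho=\epsilon$. If $\nu<1$, take $\alpha=1$. Then $\mathbb E\|\zeta^k\|_*^p\le\sigma^p$, so $\lceil480T\rceil$ steps suffice by the preceding argument.

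If $\nu\ge1$, Lemma A.1 shows that the choice in Theorem 4.2 has $1/\alpha\le\nu^q\kappa^{(1-q/r)_+}$. When $q<r<\infty$, Assumption 2.2 also holds with exponent $r'<p$, and using that exponent gives $1/\alpha\le\nu^r$. The better choice has $1/\alpha\le M(\nu)$, which proves the upper bound in (i).

With exact values, we may instead take $\alpha=1$ and $n=\lceil480T\rceil$, and compute $g^k$ by forward differences with increment $h\le1/L_1$. This costs $\dim\mathcal X+1$ queries per step and gives
$$\|\zeta^k\|_*\le h\,(L_0+L_1G_k)\dim\mathcal X.$$
By (4) and $G_{k+1}\le2G_k+L_0\gamma\rho$, the numbers $G_1,\dots,G_n$ have a bound depending only on the known parameters. We can therefore fix $h$ so that $\|\zeta^k\|_*\le\epsilon/8$ throughout. Theorem 4.1 then gives $\mathbb E\|\nabla f(\bar x^n)\|_*\le\epsilon$. ∎

## C Lower bounds

Until the last paragraph, $\mathcal X$ is a vector or matrix space from Section 3.1. Fix an integer $J\ge1$ with $D\ge4J$. Hessians are measured as bilinear forms on $(\mathcal X,\|\cdot\|)$.

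### C.1 Registers

We choose disjoint sets of entries $R_0$ and $S_j,R_j$ for $1\le j\le J$, called *registers*. The subscript is the *level*. Each register $Q$ has a space $E_Q$ as in Appendix A, with $\kappa_Q$ rows and dimension $N_Q$. It also has a linear map $z_Q:\mathcal X\to E_Q$ that lists its entries and rescales them.

Allot $\lceil D/2\rceil$ coordinates (columns, for matrices) to $R_0$, and $D'=\lfloor D/(4J)\rfloor$ to each other register.

- For vectors, each $E_Q$ is diagonal and the scale factor is $\kappa_Q^{1/r}$.
- For matrices, $R_0$ is the full submatrix formed by its columns and the first $\min\{\kappa,\lceil D/2\rceil\}$ rows. Its scale factor is $\kappa_{R_0}^{1/r}$.
- Every other matrix register takes $l=\lfloor D'/k\rfloor$ entries from each of the first $k=\min\{\kappa,D'\}$ rows, all in distinct columns. Its space $E_Q$ is diagonal of size $kl$, and its scale factor is $k^{1/r}\sqrt l$.

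In all cases,
$$|z_Q(h)|\le\|h\|\ \text{ for all }h,\qquad\|h\|\le\|z_Q(h)\|_{\mathcal S_\infty}\ \text{ for }h\text{ supported on }Q.\tag{5}$$
The first inequality holds because any $k$ rows of $h$ have Frobenius norm at most $k^{1/2-1/r}\|h\|$. The second is immediate for the first two kinds of register. For the third kind, the rows have disjoint supports, so the singular values are the row norms.

Write $\kappa_0=\kappa_{R_0}$ and $N_0=N_{R_0}$. Then $\kappa_0\ge\kappa/2$ and $N_0\ge\frac14\dim\mathcal X$, and every $N_Q$ is at least $D'/2$. All registers of positive level are diagonal.

### C.2 The recursive chain

Fix a smooth nondecreasing function $m$ that is $0$ on $(-\infty,2\delta]$ and $1$ on $[3\delta,\infty)$. Put $b(t)=\int_{-\infty}^tm(y+\delta)\,dy$. Then $b=0$ on $(-\infty,\delta]$, $b'=1$ on $[2\delta,\infty)$, and $0\le b\le1$ on $[-1,1]$. Set
$$w_j=(3/2)^j,\qquad V_j=17\cdot2^j-15w_j,\qquad h_j=V_{j-1}+2w_j,$$
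so that $V_0=2$ and $V_j=2h_j+w_j$.

We define $\Phi_j(\theta,\ell)$ on two lists of length $K_j=3\cdot2^j-2$, and assign a register to each position. At level zero,
$$\Phi_0(\theta,\ell)=1+\ell.$$
Its only position is called a *leaf* and is assigned to $R_0$.

For $j\ge1$, split $\theta=(\theta^A,s,\theta^B,e)$, where $\theta^A,\theta^B$ have length $K_{j-1}$, and split $\ell$ likewise. Both sublists keep the leaves and assignments of level $j-1$, so they use the same registers. The positions of $s$ and $e$ are assigned to $S_j$ and $R_j$. With $e^A,e^B$ denoting the last entries of $\theta^A,\theta^B$, define
$$
\begin{aligned}
Y^A&=\Phi_{j-1}(\theta^A,\ell^A)+w_j\,m(e^A)(1+s),\\
Y^B&=\Phi_{j-1}(\theta^B,\ell^B)+w_j\,m(e^B)(1+e),\\
\Phi_j&=(1-m(s))\,Y^A+m(s)\,(h_j+Y^B)+w_j\,b(s).
\end{aligned}\tag{6}
$$
There are $2^j$ leaves, and only the leaf entries of $\ell$ matter.

Give each position $t$ its own key $U_t$. If $t$ is assigned to a register $Q$ of level $i$, put
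$$\theta_t(x)=\theta_{U_t}\big(z_Q(x)/w_i\big).$$
Finally, let $F_j(x)=\Phi_j(\theta(x),\theta(x))$.

**Lemma C.1.** The following statements hold for every choice of keys.

(i) We have $0\le F_j\le V_j$, $\|\nabla F_j\|_*\le C(4/3)^j$ and $\|\nabla^2F_j\|\le C$.

(ii) Suppose $\theta_{t'}\le\delta$ for all $t'\ge t$. Then $\Phi_j(\theta,\ell)$ is unchanged by *truncation at $t$*. This operation sets $\theta_{t'}=\ell_{t'}=0$ for $t'>t$, and also sets $\theta_t=0$ if $t$ is a leaf.

(iii) Let $a\ge0$ and suppose $\theta_{K_j}(x)<3\delta$. Then there are $\lambda\ge1$ and a position $t$, with register $Q$ of level $i$, such that $\theta_t(x)<3\delta$ and
$$\nabla_Q\big(F_j+a\,m(\theta_{K_j})\big)(x)=\lambda w_i\nabla_Q\theta_t(x).$$
Here $\nabla_Q$ is the partial gradient in the entries of $Q$.

*Proof.* We use induction on $j$. At $j=0$, (i) follows from Lemma A.2(i) and (5), (ii) is immediate, and (iii) holds with $\lambda=1+a\,m'(\theta_1(x))$.

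(i) For $\ell=\theta$ we have $0\le Y^A,Y^B\le h_j$, which gives the range of $F_j$. By Lemma A.2(i) and (5), correlations of level $j$ or $j-1$ have gradient at most $C/w_j$ and Hessian at most $C/w_j^2$. The three terms of (6) with prefactor $w_j$ therefore have gradient at most $C$ and Hessian at most $C/w_j$.

Let $\Gamma_j$ and $\Gamma'_j$ be the suprema of $\|\nabla F_j\|_*$ and $\|\nabla^2F_j\|$ over all points and keys. The two copies of $F_{j-1}$ enter (6) as a convex combination, and $h_j\le C2^j$. The product rule gives
$$\Gamma_j\le\Gamma_{j-1}+C\frac{2^j}{w_j},\qquad\Gamma'_j\le\Gamma'_{j-1}+C\frac{\Gamma_{j-1}}{w_j}+C\frac{2^j}{w_j^2},$$
with $C$ independent of $j$. Hence $\Gamma_j\le C(4/3)^j$ and $\Gamma'_j\le C\sum_{i\ge0}(8/9)^i$.

(ii) There are four possible locations of $t$.

- If $t$ lies in $A$, then $s,e^A\le\delta$. So $\Phi_j=\Phi_{j-1}(\theta^A,\ell^A)$ both before and after truncation, and induction applies.
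- If $t$ is the position of $s$, then $\Phi_j=Y^A$, which involves no later position.
- If $t$ lies in $B$, then $m(e^B)=0$ before and after truncation. The altered variables enter only through $\Phi_{j-1}(\theta^B,\ell^B)$, and induction applies.
- If $t$ is last, truncation changes nothing.

(iii) The function $F_j+a\,m(e)$ depends on $S_j$ only through $s$, and on $R_j$ only through $e$.

**Case I** ($2\delta<s<3\delta$). Its derivative in $s$ is
$$m'(s)(h_j+Y^B-Y^A)+(1-m(s))\,w_jm(e^A)+w_jb'(s)\ge w_j.$$
Take $Q=S_j$.

**Case II** ($s\le2\delta$). If $e^A\ge3\delta$, the same derivative is again at least $w_j$, and we take $Q=S_j$. Otherwise, freeze $S_j$ and $R_j$. Up to a constant, the function is then the $A$-copy of $F_{j-1}$ plus $w_j(1+s)\,m(e^A)$, so induction applies.

**Case III** ($s\ge3\delta$). If $e^B\ge3\delta$, the derivative in $e$ is $w_j+a\,m'(e)\ge w_j$, and we take $Q=R_j$. Otherwise, freeze $S_j$ and $R_j$ and apply induction to the $B$-copy, with coefficient $w_j(1+e)$. ∎

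### C.3 Generalized smoothness

To allow $L_0=0$, the curvature must be bounded by the gradient everywhere. We achieve this by appending an endless descent to the chain, and then flattening its values.

Write $K=K_J$, $V=V_J$, $U=U_K$ and $Z=z_{R_J}(x)/w_J$. Let $j(Q)$ be the level of $Q$, and define
$$P(x)=\sum_Qw_{j(Q)}\Psi\big(z_Q(x)/w_{j(Q)}\big),\qquad\Omega(x)=w_J\int_0^\infty b\big(\theta_U(Z-yU)\big)\,dy.$$
The objective is $\bar f=\omega\circ g$, where
$$g=P-F_J-4\Omega,\qquad\omega(t)=\begin{cases}t,&t\ge-V,\\V\exp(1+t/V)-2V,&t<-V.\end{cases}$$

**Lemma C.2.** There is an absolute constant $C_1\ge1$ such that the following hold.

(i) $\bar f(0)-\inf\bar f\le34\cdot2^J$.

(ii) Wherever $\theta_K<\delta$, we have $\bar f=P-F_J$ and $\|\nabla\bar f\|_*\ge\delta$.

(iii) If $\|x-y\|\le1$, then $\|\nabla\bar f(x)-\nabla\bar f(y)\|_*\le C_1\min\{1,\|\nabla\bar f(x)\|_*\}\|x-y\|$.

*Proof.* Since $R_J$ is diagonal,
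$$\theta_U(Z-yU)=\operatorname{avg}_i\,U_i\varphi(Z_i-yU_i).$$
This is nonincreasing in $y$, and it is negative for large $y$, uniformly over bounded $Z$. So $\Omega$ is smooth and vanishes where $\theta_K\le\delta$. With $H=z_{R_J}(h)$,
$$\mathrm d\Omega(x)[h]=\int_0^\infty b'\big(\theta_U(Z-yU)\big)\operatorname{avg}_i\big[U_i\varphi'(Z_i-yU_i)H_i\big]\,dy.\tag{7}$$
This is nonnegative if all $H_iU_i\ge0$. For $H=U$ it equals $b(\theta_K(x))$, by the fundamental theorem of calculus.

The functions $|U_i|\varphi'(Z_i-yU_i)$ and $|U_i\varphi''(Z_i-yU_i)|$ each have integral at most $2$ in $y$. Also $(\operatorname{avg}_iU_i\varphi'H_i)^2\le\operatorname{avg}_i|U_i|\varphi'H_i^2$. Applying these facts and (5) to (7) and its derivative shows that $\Omega$ has gradient and Hessian at most $C$.

By Lemma A.2(i), $P$ has gradient at most $2J+1$ and Hessian at most $C\sum_jw_j^{-1}\le C$. Since $V\ge2^{J+1}$ and $(4/3)^2<2$, Lemma C.1(i) now gives
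$$\|\nabla g\|_*^2\le CV,\qquad\|\nabla^2g\|\le C.\tag{8}$$

We claim that
$$\|\nabla g(x)\|_*\ge\delta\quad\text{for every }x.\tag{9}$$
If $\theta_K(x)<3\delta$, take $t,Q,\lambda$ from Lemma C.1(iii) with $a=0$, and then take $H$ from Lemma A.2(ii) for the key $U_t$. Let $h$ be supported on $Q$ with $z_Q(h)=H$. Then $\|h\|\le1$ by (5), and $\mathrm d(F_J-P)(x)[h]\ge\delta$. The term $\mathrm d\Omega(x)[h]$ is zero unless $Q=R_J$, in which case it is nonnegative by (7).

If $\theta_K(x)\ge3\delta$, take $Q=R_J$ and $H=U$. Then $\mathrm dF_J(x)[h]\ge0$ and $\mathrm dP(x)[h]=\theta_K(x)$, so
$$-\mathrm dg(x)[h]\ge4b(\theta_K)-\theta_K\ge3\theta_K-8\delta\ge\delta.$$
This proves (9).

Part (i) follows from $\bar f(0)=-1$ and $\omega>-2V$. For (ii), where $\theta_K<\delta$ we have $g=P-F_J\ge-V$. Hence $\bar f=g$ on this open set, and (9) applies.

For (iii), note that $\omega'(t)=\min\{1,\exp(1+t/V)\}$ has a $(1/V)$-Lipschitz logarithm. By (8), $\|x-y\|\le1$ therefore implies
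$$|\omega'(g(x))-\omega'(g(y))|\le CV^{-1/2}\omega'(g(x))\|x-y\|.$$
Since $\nabla\bar f=\omega'(g)\nabla g$, another use of (8) gives
$$\|\nabla\bar f(x)-\nabla\bar f(y)\|_*\le C\omega'(g(x))\|x-y\|.$$
Finally, $\omega'(g(x))\le\min\{1,\|\nabla\bar f(x)\|_*/\delta\}$ by (9). ∎

### C.4 The stochastic oracle

Fix $\beta\in(0,1]$ and an integer $1\le B\le\kappa_0$. Partition the rows of $E_{R_0}$ into $B$ groups of size at most $2\kappa_0/B$. A sample is $\xi=(\chi,I)$, where $\chi\sim\operatorname{Bernoulli}(\beta)$ and $I$ is an independent uniform group.

Let $\Pi_I$ keep the rows in $I$ and zero the others. For each leaf $t$, put
$$\hat U_t=\frac{\chi B}\beta\,\Pi_IU_t,\qquad\hat\theta_t(x)=\big(\hat U_t,\phi(z_{R_0}(x))\big).$$
At other positions put $\hat\theta_t=\theta_t$. The sample loss is
$$\bar f(x,\xi)=\bar f(x)-W_J(x,\xi),\qquad W_j=\Phi_j(\theta,\hat\theta)-\Phi_j(\theta,\theta).$$

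**Lemma C.3.** We have $\mathbb EW_J=0$ and $(\mathbb E\|\nabla W_J\|_*^p)^{1/p}\le CB^{1/r}\beta^{-1/q}$ at every point. If $B=\beta=1$, then $W_J=0$.

*Proof.* At a leaf, $W_0=\hat\theta_t-\theta_t$. By (6),
$$W_j=(1-m(s))W_{j-1}^A+m(s)W_{j-1}^B.$$
The first and last claims follow, since $\mathbb E\hat U_t=U_t$, and $\hat U_t=U_t$ when $B=\beta=1$.

For every $a\ge1$ we have $\|\hat U_t\|_{\mathcal S_a}\le(\chi B/\beta)(2\kappa_0/B)^{1/a}$. Taking $a=1$ gives $|\hat\theta_t|\le2\chi/\beta$. Taking $a=r'$ and using Lemma A.2(i) gives
$$|\mathrm d\hat\theta_t(x)[h]|\le\kappa_0^{-1}\|\hat U_t\|_{\mathcal S_{r'}}\,\kappa_0^{1/r}\|h\|\le\frac{2\chi B^{1/r}}\beta\|h\|.$$

The recursion preserves the bound $|W_j|\le1+2\chi/\beta$. At level $j$ it increases the gradient bound by at most $C(1+\chi/\beta)/w_j$. Summing over levels gives $\|\nabla W_J\|_*\le CB^{1/r}(1+\chi/\beta)$, and $\chi/\beta$ has $L^p$ norm $\beta^{-1/q}$. ∎

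### C.5 Hiding the keys

Draw the keys independently as follows. For a position with register $Q$ and $N=N_Q$, let $\Xi\in E_Q$ have $N$ independent standard normal entries. Take
$$U_t=\tfrac1{10}\sqrt{\kappa_Q/N}\;\Xi,$$
conditioned on being a key. For $N\ge16$, the conditioning event has probability at least
$$\tfrac14\exp(-10^{-7}N).\tag{10}$$

To see this, note that $|U_t|^2<1/200$ means $\|\Xi\|_{\mathcal S_2}^2<N/2$, which has probability at most $\exp(-N/16)$ (Laurent and Massart, 2000). In the diagonal case, $\|U_t\|_{\mathcal S_\infty}\le1$ has probability at least $(1-\exp(-50))^N$. In the full case it has probability at least $4/5$, by Markov's inequality and $\mathbb E\|\Xi\|_{\mathcal S_\infty}\le2\sqrt{N/\kappa_Q}$ (Davidson and Szarek, 2001).

Let $v=1$ if exact values are available, and $v=0$ otherwise.

**Lemma C.4.** Suppose that, for a sufficiently large $C$,
$$n\Big(\frac{2\beta}B+\frac v{N_0}\Big)\le\frac{10^{-7}}4\,2^J,\qquad\min_QN_Q\ge C\log\big((n+1)K\big).$$
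Then the output $\hat x$ of any algorithm making $n$ queries to $\bar f$ satisfies $\theta_K(\hat x)<\delta$ with probability at least $5/8$.

*Proof.* Denote the queries by $x^1,\dots,x^n$, and put $x^{n+1}=\hat x$.

**A disclosure schedule.** Start with $t_1=1$. Before round $k$, all keys preceding position $t_k$ have been disclosed. After the query $x^k$, proceed as follows.

- If $t_k$ is not a leaf, disclose $U_{t_k}$ and advance to the next position.
- If $t_k$ is a leaf, disclose $\hat U_{t_k}$ for the sample $\xi_k$, and also $\theta_{t_k}(x^k)$ when $v=1$. Charge this leaf $2\chi_kN_0/B+v$, which bounds the number of linear functionals of its key just disclosed. If its total charge now exceeds $10^{-7}N_0$, disclose the whole key and advance. Otherwise stay.

The positions $t_k$ depend only on the samples. Passing every leaf requires total charge above $10^{-7}N_02^J$, while the expected charge is at most $n(2\beta N_0/B+v)$. By Markov's inequality, $t_{n+1}\le K$ with probability at least $3/4$. Fix samples with this property, and fix the algorithm's random seed.

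**An auxiliary run.** In round $k$, answer with $P-\Phi_J(\theta,\hat\theta)$ as the sample loss and $P-\Phi_J(\theta,\theta)$ as the objective, after truncating the arguments of $\Phi_J$ at $t_k$. The sample value, the sample gradient and, when $v=1$, the exact value then depend only on disclosed information.

Call $x^k$ *safe* if $\theta_t(x^k)<\delta$ for all $t\ge t_k$. This is an open condition. By Lemmas C.1(ii) and C.2(ii), the auxiliary and true answers agree at a safe query, including the gradients. So if all $n+1$ points of the auxiliary run are safe, the two runs coincide and $\theta_K(\hat x)<\delta$.

**Safety.** Fix $k\le n+1$ and $t\ge t_k$, and condition on all keys other than $U_t$. Let $N$ be the dimension of its register. The auxiliary point $x^k$ depends on $U_t$ only through at most $10^{-7}N$ adaptively chosen linear functionals. There are none unless $t=t_k$ is a leaf.

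Suppose for the moment that $\Xi$ is an unconditioned Gaussian. The run up to the choice of $x^k$ remains well defined, because $U_t$ has entered only through the variable $\ell_t$. Moreover,
$$\theta_t(x^k)=\frac{\operatorname{tr}(\Xi Y^\top)}{10\sqrt N}$$
for some $Y$ determined by $x^k$ with $\|Y\|_{\mathcal S_2}\le1$.

Regard $Y$ as one more functional. Orthonormalize the functionals as they are chosen, substituting a new direction whenever one is redundant. By rotation invariance, the resulting coordinates of $\Xi$ are independent standard normals. Hence $\operatorname{tr}(\Xi Y^\top)^2$ is at most a chi-squared variable $X$ with $l\le10^{-7}N+1$ degrees of freedom. Since $\mathbb E\exp(X/4)=2^{l/2}$,
$$\mathbb P\big(\theta_t(x^k)\ge\delta\big)\le\mathbb P(X\ge10^{-6}N)\le2\exp(-2\cdot10^{-7}N).$$

By (10), this probability is at most $8\exp(-10^{-7}N)$ under the actual law of $U_t$. A union bound over at most $(n+1)K$ pairs $(k,t)$ shows that all points are safe with probability at least $7/8$. Together with the event $t_{n+1}\le K$, this proves the lemma. ∎

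### C.6 Proof of the lower bounds in Theorem 4.4

**Smoothness.** Put
$$\mu=\frac\delta{2C_1}\max\Big\{\frac{L_0}\epsilon,L_1\Big\},\qquad f(x,\xi)=\frac{2\epsilon}{\delta\mu}\,\bar f(\mu x,\xi).$$
Applying Lemma C.2(iii) along segments shows that $\nabla\bar f$ is globally $C_1$-Lipschitz. If $L_0\ge\epsilon L_1$, then $\nabla f$ is therefore $L_0$-Lipschitz. Otherwise $\mu\le L_1/C_1$, and the same lemma gives
$$\|\nabla f(x)-\nabla f(y)\|_*\le L_1\|\nabla f(x)\|_*\|x-y\|\qquad\text{for }\|x-y\|\le1/L_1.$$
In both cases Assumption 2.1 holds.

**Gap.** Let $J$ be the largest integer with $68\cdot2^J\epsilon/(\delta\mu)\le\Delta$. By Lemma C.2(i), $f(0)-\inf f\le\Delta$. We also have $cT\le2^J\le T$, and $J\ge1$ because $T\ge C$.

**Noise.** By Lemma C.3, the noise has $L^p$ norm at most $C_2\epsilon B^{1/r}\beta^{-1/q}$ for an absolute constant $C_2\ge1$. Put $\nu=\sigma/(C_2\epsilon)$. If $\nu<1$, take $B=\beta=1$, so that there is no noise. If $\nu\ge1$, take
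$$B=\begin{cases}\lfloor\min\{\kappa_0,\nu^r\}\rfloor,&r>q,\\1,&r\le q,\end{cases}\qquad\beta=\Big(\frac{B^{1/r}}\nu\Big)^q\le1.$$
In every case Assumption 2.2 holds and $B/\beta\ge M(\nu)/4$.

**Number of queries.** Let $n\le cTM(\nu)$ if $v=0$, and $n\le cT\min\{\dim\mathcal X,M(\nu)\}$ if $v=1$. For small $c$, the first condition of Lemma C.4 holds.

For the second condition, $M(\nu)\le D(1+\sigma/\epsilon)^q$ and $K\le3T$ give
$$\log((n+1)K)\le C(\Lambda+\log D),\qquad\text{while}\qquad\min_QN_Q\ge\frac{cD}{\log T}.$$
Since $\Lambda\ge\log T$ and $\log D\le\sqrt D$, the hypothesis $D\ge C\Lambda\log T$ with a large enough constant implies the second condition.

By Lemmas C.4 and C.2(ii), the output of every algorithm has $\|\nabla f(\hat x)\|_*\ge2\epsilon$ with probability at least $5/8$. Averaging over the keys yields a fixed instance on which $\mathbb E\|\nabla f(\hat x)\|_*\ge5\epsilon/4>\epsilon$. This proves both lower bounds for vectors and matrices.

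**Product norms.** Let $A:\mathcal X\to\ell_\infty^\kappa$ list the diagonal entries of the spectral layers and all entries of the other layers, each divided by its radius $r_l$. Then $A$ is a surjective contraction, and $A^*$ embeds $\ell_1^\kappa$ isometrically into $\mathcal X^*$. An instance $f$ on $\ell_\infty^\kappa$ thus gives an instance $f\circ A$ with the same parameters and gradient norms. Each query to $f\circ A$ can be simulated by one query to $f$, so the vector lower bound with $D=\kappa$ applies. ∎
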